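# Sparse System Identification with Less Memory than the Delay Line

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how memory limits the identification of a sparse system. An FIR system with $N$ taps, at most $k$ of them non-zero, is driven by unit white Gaussian input and observed for $n$ samples in white Gaussian noise of variance $\sigma^2$. The identifier keeps $B$ bits between samples, including its delay line. Assume $\min(B,N)\ge kN^c$ for a fixed $c>0$, and let $N$ and $n/N$ grow. We prove that every identifier has worst-case mean square deviation at least $(1-o(1))D^*$, where

$$D^*=\frac{2\sigma^2k\ln(N/k)}{n\,(1-4^{-B/N})}.$$

Two algorithms complement this bound. A folded sparse LMS stores no delay line and, once $n/N$ exceeds a squared logarithm, attains $D^*$ up to factors polylogarithmic in $n$ and the signal-to-noise ratio (SNR). For $N\ln^2N\le n\le Ne^{\sqrt{\ln N}}$, a quantized comb search attains $D^*$ up to a factor that depends only on the peak SNR and tends to one as that ratio tends to zero. In this range the lower bound is therefore sharp for weak systems, including its constant.

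***Index Terms***— LMS, sparse system identification, tapped delay line, memory–sample trade-off, minimax estimation

## 1. INTRODUCTION

The LMS filter [1] is valued for its small cost. Chen, Gu and Hero [2] showed that a zero attractor lets it benefit from sparsity at essentially the same cost, and related attractors have since been analyzed in detail [3]. These filters store $N$ coefficients and $N$ past inputs, although the unknown system has only $k$ non-zero taps. This raises a basic question. How much memory is needed to approach the classical sparse-estimation error $2\sigma^2k\ln(N/k)/n$ [4], and what is the best error with less?

Existing memory bounds for regression use independent regressors. For sparse regression to error $\epsilon$, Steinhardt and Duchi [5] proved that order $kN/(B\epsilon)$ samples are necessary and that $\tilde O(kN/(B\epsilon^2))$ suffice. Dense regression with subquadratic memory is treated in [6, 7]. In those models the entire regressor arrives together with its output. In system identification only one new input value arrives, and the regressor must itself be remembered.

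The other closely related work concerns two terminals joined by a limited link. It includes testing against independence [8], the sharp cost of estimating one correlation [9], and compression schemes for time-delay estimation [10]. Those terminals have unlimited local storage. Here the same $B$ bits must hold both the past input and the evidence about $N$ possible lags.

We prove a lower bound for the true tapped delay line with white Gaussian input, without the independence assumption. For weak systems and the parameter range in the abstract, we show that its constant is exact. To our knowledge, no memory–sample trade-off was previously known for this problem.

Several ingredients are borrowed. Absorbing a known covariance into shared randomness follows [9]. Coarse delay search by subsampling appears in [11], and folded correlation in [12]. Medians of hashed estimates come from [13], sketched gradients with hard thresholding from [14], and preliminary screening from [15].

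Section 2 gives the lower bound and the two algorithms. Section 3 evaluates the resulting formula, and Section 4 lists what remains open.

**Notations:** Bold letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean or operator norm. The peak gain is $\|\mathbf w\|_{\rm pk}=\max_{|z|=1}|\sum_iw_iz^i|$. A variable $Z$ is *$s$-sub-Gaussian* if $E[e^{\theta Z}]\le e^{\theta^2s^2/2}$ for all real $\theta$. These parameters add under sums, even dependent ones. The letter $C$ denotes absolute constants.

## 2. LIMITS AND ALGORITHMS

### 2.1. Review of the identification problem

The output is

$$y(t)=\sum_{i=0}^{N-1}w_ix(t-i)+v(t),\tag{1}$$

where $x(t)\sim\mathcal N(0,1)$ and $v(t)\sim\mathcal N(0,\sigma^2)$, $t\in\mathbb Z$, are all independent.

A *$B$-bit identifier* has a state with at most $2^B$ values. At each time $t=1,\dots,n$ it computes a new state from the old state and $(x(t),y(t))$. It forms an estimate $\hat{\mathbf w}$ from its last state. These maps are arbitrary and may depend on $t$, the problem parameters and random coins. Our lower bound even allows free, repeated access to the coins. Only the coefficients are to be estimated, not the running output.

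Define the minimax mean square deviation (MSD)

$$D(G)=\inf_{B\text{-bit identifiers}}\ \sup_{\mathbf w}\ E\|\hat{\mathbf w}-\mathbf w\|^2,\tag{2}$$

where $\mathbf w$ ranges over $k$-sparse systems with $\|\mathbf w\|_{\rm pk}\le G\sigma$. Thus $G^2$ bounds the peak SNR. Put

$$L=\ln\frac Nk,\qquad B'=\min(B,N),\qquad \kappa=1-4^{-B/N},\qquad D^*=\frac{2\sigma^2kL}{\kappa n}.\tag{3}$$

Then $\tfrac34B'/N\le\kappa\le2B'/N$. Asymptotic statements assume that, for a fixed $c\in(0,1)$,

$$N\to\infty,\qquad n/N\to\infty,\qquad B'\ge kN^c.\tag{A}$$

In particular, $c\ln N\le L\le\ln N$. We take $\sigma=1$ in all algorithms and proofs.

Both algorithms draw a prime $p$ uniformly from those in $[p_0,2p_0]$. There are at least $p_0/(C\ln p_0)$ such primes, and at most $\ln N/\ln p_0$ of them divide a given non-zero difference of lags. Hence

$$\Pr(i\equiv i' \bmod p)\le C\ln N/p_0\qquad(i\ne i').\tag{4}$$

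Let $\Lambda=\ln(n(2+G))$. A *word* is a fixed-point number with $O(\Lambda)$ bits. Words are long enough that, outside an event of probability $e^{-10\Lambda}$, none overflows and rounding changes each statistic by less than $e^{-10\Lambda}$. Estimates are clipped entrywise to $[-G,G]$, so these effects are negligible in the bounds below.

### 2.2. The memory limit

**Theorem 1.** *Under (A), $\liminf D(G)/D^*\ge1$ for every fixed $G>0$.*

An input sample reveals a tap at lag $d$ only if information about it survives for $d$ steps. Two lemmas quantify this. A further argument is needed because the other taps also carry past inputs into the output.

**Lemma 1.** *Let $\boldsymbol\xi,\boldsymbol\nu$ be independent standard Gaussian vectors in $\mathbb R^m$, and let*
$$\boldsymbol\zeta=\mathbf K\boldsymbol\xi+(\mathbf I-\mathbf K\mathbf K^T)^{1/2}\boldsymbol\nu,\qquad\|\mathbf K\|\le\rho\le\tfrac12.$$
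*Let $S$ be a function of $\boldsymbol\xi$ with at most $2^B$ values. Let $\iota$ be the information density of $(S,\boldsymbol\zeta)$, that is, the log-likelihood ratio of their joint law to the product of their marginals. With $h=\rho^2\min(B,m)$,*

$$E[\iota]\le\varphi:=\frac{m\rho^2(1-4^{-B/m})}{2(1-\rho^2)},\qquad E[\iota^2]\le7(h+h^2).\tag{5}$$

*Proof.* We first bound $E[\iota]$ and $E[e^{\theta\iota}]$ for $0<\theta\le1$. Both obey data processing. The vector $\boldsymbol\zeta$ can be generated from $\rho\boldsymbol\xi+\sqrt{1-\rho^2}\,\boldsymbol\nu$ by applying $\mathbf K/\rho$ and adding independent noise. For these two bounds we may therefore take $\mathbf K=\rho\mathbf I$.

Conditioning on $S$ lowers the differential entropy of $\boldsymbol\xi$ by at most $B\ln2$. The entropy power inequality [16], applied conditionally and combined with Jensen's inequality, gives

$$E[\iota]\le-\frac m2\ln\left(1-\rho^2+\rho^24^{-B/m}\right)\le\varphi.$$

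Let $T_\rho$ be the Gaussian noise operator. Nelson's inequality [17] states that $\|T_\rho f\|_{1+\theta}\le\|f\|_{1+\rho^2\theta}$ in Gaussian $L^r$ norms. If a level set $\mathcal C$ of $S$ has probability $\pi$, the conditional density of $\boldsymbol\zeta$ relative to its marginal is $T_\rho1_{\mathcal C}/\pi$. Thus $E[e^{\theta\iota}\mid\mathcal C]\le\pi^{-2\rho^2\theta}$. Averaging over at most $2^B$ level sets gives $E[e^{\theta\iota}]\le e^{2\theta\rho^2B}$.

Replacing $S$ by $\boldsymbol\xi$ and evaluating a Gaussian integral also gives

$$E[e^{\theta\iota}]\le(1-\rho^2)^{-m\theta/2}(1-\theta^2\rho^2)^{-m/2}\le e^{2\theta\rho^2m}.$$

For any $\mathbf K$, Jensen's inequality gives $E[e^{-\theta\iota}]\le1$. Since $z^2\le e^z+e^{-z}-2$, we obtain $\theta^2E[\iota^2]\le e^{2\theta h}-1$. Take $\theta=\min(1,1/h)$. ∎

Cut the $n$ samples into consecutive frames of length $m$. In frame $j$, call one of the two signal blocks (input or output) $\boldsymbol\xi_j$ and the other $\boldsymbol\zeta_j$. A symmetric matrix is an *$m$-link* if, for some such naming, its only non-zero blocks pair $\boldsymbol\xi_{j-1}$ with $\boldsymbol\zeta_j$.

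**Lemma 2.** *Let $\boldsymbol\Sigma\succeq\lambda\mathbf I$ with $\lambda>0$, and let $\mathbf H$ be an $m$-link with $\|\mathbf H\|\le\lambda\rho$ and $\rho\le\frac12$. Let $\Pr_0$ and $\Pr_1$ refer to centered Gaussian data with covariances $\boldsymbol\Sigma$ and $\boldsymbol\Sigma+\mathbf H$. For every event $\mathcal A$ determined by the output of a $B$-bit identifier, and every $\tau>0$,*

$$|\Pr\nolimits_1(\mathcal A)-\Pr\nolimits_0(\mathcal A)|\le\sqrt{n\varphi/m},\tag{6}$$

$$\Pr\nolimits_1(\mathcal A)\le e^{n\varphi/m+\tau}\Pr\nolimits_0(\mathcal A)+\frac{7n(h+h^2)}{m\tau^2}.\tag{7}$$

*Proof.* Write the data as a Gaussian vector of covariance $\boldsymbol\Sigma-\lambda\mathbf I$ plus $\sqrt\lambda$ times an independent remainder. Condition on the first vector and on the coins, which have the same law in both cases. The identifier becomes a deterministic $B$-bit machine reading the remainder. Pad the last frame with ignored samples.

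In the remainder, each $\boldsymbol\xi_j$ is a fresh standard Gaussian vector. Under $\Pr_1$, the block $\boldsymbol\zeta_j$ depends on $\boldsymbol\xi_{j-1}$ as in Lemma 1. Under $\Pr_0$ it is fresh.

Let $S_j$ be the state after frame $j$, and let $\mathcal F_j$ be generated by $S_1,\dots,S_{j-1},\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_j$. Given $\mathcal F_{j-1}$, the vector $\boldsymbol\xi_{j-1}$ is standard Gaussian and $S_{j-1}$ is a function of it. The log-likelihood ratio on the last $\mathcal F_j$ is therefore a sum of at most $n/m$ information densities, each satisfying (5) conditionally on the preceding $\sigma$-field. The final state is then generated by the same rule under both laws.

Pinsker's inequality gives (6). By Chebyshev's inequality for martingales, the sum exceeds $n\varphi/m+\tau$ with $\Pr_1$-probability at most the last term of (7). A change of measure on the complementary event gives (7). ∎

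*Proof of Theorem 1.* Fix a small $\varepsilon>0$, on which implied constants may depend. Set

$$a^2=(1-3\varepsilon)\frac{2L}{\kappa n},\qquad Q=\left\lfloor\frac{\varepsilon N}{2k}\right\rfloor.$$

By (A), $ka^2=O(n^{-c}\ln n)$. For $j=1,\dots,k$, independently place one tap of value $\pm a$, with a uniform sign, at a uniform lag in the group $[N-2jQ,\,N-2jQ+Q)$. Every such lag is at least $(1-\varepsilon)N$.

With probability $1-o(1)$, the taps of any $r$ consecutive groups have peak gain at most

$$Ca\sqrt{r\ln N}.\tag{8}$$

This follows from Hoeffding's inequality on a grid of $N^2$ frequencies and a union bound over the runs of groups. In particular, $\mathbf w$ is admissible in (2) with probability $1-o(1)$.

Fix a group $j$. Condition on the vector $\mathbf u$ of the other taps, and assume (8) for all runs that avoid $j$. Let $d$ and $b$ be the lag and value of tap $j$. The data covariance is

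$$\boldsymbol\Sigma_0+\mathbf H+\mathbf H'.$$

Here $\boldsymbol\Sigma_0$ is the covariance for system $\mathbf u$ with noise variance $1+a^2$. It does not depend on $(d,b)$, and $\boldsymbol\Sigma_0\succeq(1-\|\mathbf u\|_{\rm pk})\mathbf I$. The matrix $\mathbf H$ places covariance $b$ between $x(t)$ and $y(t+d)$, so it is a $d$-link of norm $a$. The matrix $\mathbf H'$ places covariance $b(u_{d+t-t'}+u_{d-t+t'})$ between $y(t)$ and $y(t')$. Its diagonal vanishes.

*Step 1: removing $\mathbf H'$.* For each power of two $m<n$, pair the frames of length $m$ as first with second, third with fourth, and so on. Two distinct times lie in opposite frames of a pair for exactly one $m$. This splits $\mathbf H'$ into a sum of $m$-links $\mathbf H_m$.

Each block of $\mathbf H_m$ involves only taps within distance $2m$ of $d$. These form two runs, containing at most $\min(k,4m/Q)$ taps in total. The block is a submatrix of a Toeplitz operator whose symbol is bounded by $2a$ times their peak gain. Hence

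$$\|\mathbf H_m\|^2=O\big(a^4k\min(1,m/N)\ln N\big).$$

Add $\mathbf H$ and then the matrices $\mathbf H_m$ to $\boldsymbol\Sigma_0$, one at a time. All intermediate covariances are at least $\lambda\mathbf I$, with $\lambda=1-o(1)$. Since $\min(1,m/N)\min(1,B/m)\le B'/N$, the value of $n\varphi/m$ for $\mathbf H_m$ is

$$O(\kappa na^4k\ln N)=O(ka^2\ln^2N).$$

By (6), adding all of $\mathbf H'$ changes any output probability by $O(\sqrt{ka^2}\,\ln^2n)=o(1)$.

*Step 2: the direct term.* Apply (7) to $\boldsymbol\Sigma_0$ and $\mathbf H$, with $m=d$ and $\rho=a/\lambda$. Concavity gives $1-4^{-B/d}\le\kappa/(1-\varepsilon)$. Therefore $n\varphi/d\le(1-2\varepsilon+o(1))L$.

Also $h=O(LN/n)$. With $\tau=\varepsilon L/2$, the last term of (7) is $O(1/L+N/n)=o(1)$. Together with Step 1, this gives, uniformly in $d$, $b$ and $\mathcal A$,

$$\Pr\nolimits_{\mathbf w}(\mathcal A)\le e^{(1-\varepsilon)L}\Pr\nolimits_{\boldsymbol\Sigma_0}(\mathcal A)+o(1).\tag{9}$$

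*Step 3: the tap is missed.* Project the estimate on each group onto the ball of radius $a$. This cannot increase its error. At most $\varepsilon^{-2}$ lags in a group then satisfy $|\hat w_d|\ge\varepsilon a$. Averaging (9) over $d$, the true lag satisfies this inequality with probability at most

$$e^{(1-\varepsilon)L}/(\varepsilon^2Q)+o(1)=o(1).$$

Thus, for each $j$, with probability $1-o(1)$ the system is admissible and tap $j$ contributes squared error at least $(1-\varepsilon)^2a^2$. Summing over $j$ gives $\liminf D(G)/D^*\ge(1-\varepsilon)^2(1-3\varepsilon)$. Let $\varepsilon\to0$. ∎

### 2.3. The Folded Sparse LMS algorithm (FS-LMS)

The FS-LMS keeps a $k$-sparse estimate $\hat{\mathbf w}$, initially zero. Its error signal is $e(t)=y(t)-\sum_i\hat w_ix(t-i)$. Individual values of $e(t)$ require a delay line, but folded sums do not.

Take a prime $p\le2N$ and put $\ell=\lceil N/p\rceil$. Index a frame of $7N$ samples by $-N\le t<6N$. For $0\le r<p$, accumulate

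$$X_r=\frac1{\sqrt\ell}\sum_{j=0}^{\ell-1}x(r+pj),\qquad Y_r=\frac1{\sqrt\ell}\sum_{j=0}^{2\ell-1}e(r+pj).\tag{10}$$

To obtain $Y_r$, add each $y(t)$ to its accumulator. When $x(t)$ arrives, subtract $\hat w_ix(t)$ from the accumulator for time $t+i$, if there is one, for each non-zero $\hat w_i$. The folded LMS update direction is

$$g_d=\frac1p\sum_{r=0}^{p-1}X_r\,Y_{(r+d)\bmod p}.\tag{11}$$

It depends only on $d\bmod p$ and occupies $p$ words.

A *round* draws a fresh prime from $[p_0,2p_0]$ and averages (11) over $F$ frames. After $M$ rounds, let $\tilde g_d$ be the median of their averages, and update

$$\hat{\mathbf w}\leftarrow\mathcal H_k(\hat{\mathbf w}+\tilde{\mathbf g}).\tag{12}$$

The zero attractor $\mathcal H_k$ clips entries to $[-G,G]$ and keeps the $k$ largest in magnitude. It is evaluated in one scan of the lags.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $B'\ge Ck\Lambda^3$ and $n\ge CN\Lambda^2$, the FS-LMS can be run in $B$ bits, with $O(k+\ln N)$ arithmetic operations per sample on average, so that*

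$$E\|\hat{\mathbf w}-\mathbf w\|^2\le\frac{C\sigma^2k\Lambda^4}{\kappa n}\tag{13}$$

*for every $k$-sparse $\mathbf w$ with $\|\mathbf w\|\le G\sigma$. In particular, (13) bounds $D(G)$.*

*Proof.* Take both $M$ and the number of updates to be a large constant times $\Lambda$. The budgets then permit $p_0\asymp B'/\Lambda^2$ and $F\asymp n/(N\Lambda^2)$. Computing (11) by FFT gives the operation count.

Condition on the current residual $\mathbf u=\mathbf w-\hat{\mathbf w}$, which is $2k$-sparse. Given $p$, the frames are independent. The window of $Y_r$ contains every echo of the samples used in $X_0,\dots,X_{p-1}$. Consequently,

$$E[g_d\mid p]=\sum_{i\equiv d}u_i,\qquad E[Y_r^2\mid p]\le2\Big(1+\sum_{i\equiv i'}|u_iu_{i'}|\Big),$$

where congruences are modulo $p$.

The $X_r$ are independent standard Gaussians. The Gaussian fourth-moment formula and Bessel's inequality give

$$\mathrm{Var}(g_d\mid p)\le2p^{-2}\sum_rE[Y_r^2\mid p].$$

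By the assumption on $B'$, the probability in (4) is at most $1/(16k)$. Hence the conditional mean equals $u_d$ with probability at least $7/8$. Since $\|\mathbf u\|_1^2\le2k\|\mathbf u\|^2$, the conditional variance of a round, averaged over $p$, is at most $8(1+\|\mathbf u\|^2)/(p_0F)$. A round is therefore within $\delta$ of $u_d$ with probability at least $3/4$, where

$$\delta^2=\frac{64(1+\|\mathbf u\|^2)}{p_0F}.$$

All $N$ medians have this accuracy, except with probability $Ne^{-M/8}$.

In that case each retained entry in (12) has error at most $\delta$. If a non-zero tap is discarded, some zero tap was retained, so the discarded tap has magnitude at most $2\delta$. Thus

$$\|\mathbf u_{\rm new}\|^2\le5k\delta^2\le\tfrac14\|\mathbf u\|^2+\frac{320k}{p_0F}.$$

Iterating gives squared error $O(k/(p_0F))$, which is (13). Failure has probability at most $e^{-10\Lambda}$ and squared error $O(kG^2)$, so its contribution is negligible. ∎

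### 2.4. The Quantized Comb Search (QCS)

A white Gaussian signal quantized at $B/N$ bits per sample can retain the fraction $\kappa$ of its power. This suggests spending almost all the memory on a compressed delay line. The difficulty is that the $N$ lags must then be searched with $o(B)$ further bits and almost no loss of samples.

**Theorem 3.** *There is a finite function $K(G)$, with $K(G)\to1$ as $G\to0$, such that the following holds. Under (A) and $N\ln^2N\le n\le Ne^{\sqrt{\ln N}}$, for every fixed $G>0$,*

$$1\le\liminf\frac{D(G)}{D^*}\le\limsup\frac{D(G)}{D^*}\le K(G).\tag{14}$$

Fix $\varepsilon\le1/16$, a power of $1/2$. Implied constants below may depend on $\varepsilon$, $c$ and $G$. Take $p_0=\lceil k\ln^4N\rceil$.

**The quantizer.** Let $\ell_*\ge1$ be the least power of two with $B\ell_*/N\ge\varepsilon$. Then $B'\le N/\ell_*\le B'/\varepsilon$. Let $R$ be the largest multiple of $\varepsilon^2$ not exceeding $(1-\varepsilon)\min(B\ell_*/N,1/\varepsilon)$. Only finitely many values of $R$ occur.

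For large $q$, the sphere in $\mathbb R^q$ can be covered by $2^{qR}$ caps of any fixed acute angular radius whose sine exceeds $2^{-R}$ [18]. Use such a covering at a slightly smaller rate, with $q$ a power of two, and scale its centers to norm $\sqrt q$.

Index the coordinates by binary strings. Close this codebook under translations of the indices and multiplication by Walsh sign patterns. Its size grows by at most $2q^2$, so its rate remains at most $R$ for a large fixed $q=q(\varepsilon)$.

Encode $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_q)$ by its most correlated codeword $\hat{\boldsymbol\xi}$. The matrix $E[\boldsymbol\xi\hat{\boldsymbol\xi}^T]$ commutes with the sign patterns and the translations, so it equals $\beta\mathbf I$. We can arrange that $\beta>0$ and $\beta^2\ge(1-\varepsilon)(1-4^{-R})$. It follows that

$$\beta^2/\ell_*\ge(1-5\varepsilon)\kappa.\tag{15}$$

Indeed, reducing the rate to $R$ costs a factor of at most $1-2\varepsilon$, by concavity. If $\ell_*>1$, use $B\ell_*/N<2\varepsilon$ and $z-z^2/2\le1-e^{-z}\le z$. If $\ell_*=1$, use $4^{-1/\varepsilon}\le\varepsilon$.

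**The comb correlator.** For a power of two $\ell$, define

$$x_\ell(t)=\frac1{\sqrt\ell}\sum_{j=0}^{\ell-1}x(t+pj),\qquad\Gamma_\ell=\{t\ge0:\ t\bmod p\ell<p\},$$

and define $y_\ell$ likewise. Combs starting at distinct points of $\Gamma_\ell$ are disjoint. Divide each run of $p$ starting points into blocks of size $q$, discarding the remainder.

Let $\mathcal T$ be a union of blocks with $m$ points in total. Quantize the values $x_\ell(t)$, $t\in\mathcal T$, blockwise to obtain $\hat x(t)$, and put

$$Z(d)=\frac1{\beta m}\sum_{t\in\mathcal T}\hat x(t)\,y_\ell(t+d).\tag{16}$$

**Lemma 3.** *For fixed $p$ and $\|\mathbf w\|_{\rm pk}\le G$,*

$$E[Z(d)]=\sum_{i\equiv d\ (\mathrm{mod}\ p)}w_i\Big(1-\frac{|d-i|}{p\ell}\Big)_+,\tag{17}$$

*and $Z(d)-E[Z(d)]$ is $(1+C_qG)/(\beta\sqrt m)$-sub-Gaussian, where $C_q$ depends only on $q$.*

*Proof.* The vector $\boldsymbol\xi=(x_\ell(t))_{t\in\mathcal T}$ is standard Gaussian. The combs are orthonormal, as are their shifts by $d$, and convolution with $\mathbf w$ has norm at most $G$. Hence

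$$(y_\ell(t+d))_{t\in\mathcal T}=\mathbf A\boldsymbol\xi+\boldsymbol\nu,\qquad\|\mathbf A\|\le G,$$

where $\boldsymbol\nu$ is Gaussian, independent of $\boldsymbol\xi$, with covariance at most $(1+G^2)\mathbf I$. Each diagonal entry of $\mathbf A$ equals the right side of (17). Since $E[\hat{\mathbf x}^T\mathbf A\boldsymbol\xi]=\beta\,\mathrm{tr}(\mathbf A)$, this proves (17).

As $\|\hat{\mathbf x}\|^2=m$, the term $\hat{\mathbf x}^T\boldsymbol\nu$ is $\sqrt{(1+G^2)m}$-sub-Gaussian. The diagonal blocks of $\hat{\mathbf x}^T\mathbf A\boldsymbol\xi$ are independent, and each is bounded by $G\sqrt q$ times the norm of a standard Gaussian $q$-vector. Their centered sum is $CG\sqrt{qm}$-sub-Gaussian.

For the remaining blocks we use standard decoupling. Their sum is the average of $4\hat{\mathbf x}_{\mathcal J}^T\mathbf A_{\mathcal J,\mathcal J^c}\boldsymbol\xi_{\mathcal J^c}$ over all sets $\mathcal J$ of blocks. Given $\boldsymbol\xi_{\mathcal J}$, each such term is centered Gaussian with variance at most $16G^2m$. By Jensen's inequality, the average is $4G\sqrt m$-sub-Gaussian. Adding the three parameters finishes the proof. ∎

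A *stage* runs this correlator on $T\gg N$ fresh samples, with $\ell\le\ell_*$. For $\mathcal T$ it uses the blocks of $\Gamma_{\ell_*}\subseteq\Gamma_\ell$ outside its first $N$ and last $2N$ samples. Different stages therefore depend on independent data. We have $m=(1-o(1))T/\ell_*$, so (15) bounds the squared sub-Gaussian parameter by

$$\frac V{\kappa T},\qquad V=\frac{(1+C_qG)^2}{1-6\varepsilon}.\tag{18}$$

A stage evaluates only lags in $\Gamma_g\cap[0,N)$, where $g=\max(1,\varepsilon\ell)$. It adds each product in (16) at time $t+d+p\ell$. Codewords are thus kept for $N+O(p\ell)=(1+o(1))N$ samples, at a cost of

$$(1+o(1))RN/\ell_*\le(1-\varepsilon+o(1))B\ \text{ bits}.$$

All required output combs start at times whose residue modulo $pg$ is below $2p$. The open comb sums therefore occupy $O(p)$ words. Each evaluated lag needs one more word. The quantizer's decision boundaries are finitely many hyperplanes, so sufficiently long words change no codeword outside the negligible event of Section 2.1.

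For a lag $i$, let $[i]_g$ be the largest point of $\Gamma_g$ that is at most $i$ and congruent to $i$ modulo $p$. If $i$ is the only non-zero tap in its residue class, (17) gives

$$\big|E[Z([i]_g)]\big|\ge(1-\varepsilon)|w_i|.\tag{19}$$

**Lemma 4.** *Assume (A), $T/N\to\infty$ and $T\le Ne^{\sqrt{\ln N}}$. Put*

$$a^2=\frac{2VL}{(1-2\varepsilon)^2\kappa T}.$$

*For large $N$, a procedure using $(1+3\varepsilon)T$ samples and $(1-\varepsilon/2)B$ bits returns at most $2p_0$ lags. For every system in (2), it misses each given tap with $|w_i|\ge a$ with probability at most $\ln^{-2}N$.*

*Proof.* Draw $p$ and fix such a tap $i$. By (4), it is alone in its residue class except with probability $O(\ln^{-3}N)$. Condition on a prime for which it is alone.

*Step 1: screening with short words.* Let $\Delta\asymp(\ln N)^{2/3}$ be a power of two, and put $\ell'=\Delta\ell_*$ and $g'=\varepsilon\ell'$. For $\varepsilon T$ samples, run (16) with comb length $\ell'$ and blocks from $\Gamma_{\ell'}$. Evaluate every lag of $\Gamma_{g'}\cap[0,N)$. There are $O(B'/\Delta)$ such lags, too many for full words, so we modify the storage.

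Round each completed output comb to an adjacent integer, randomly and without bias. Outside a negligible event it then occupies $O(\ln\ln N)$ bits. Keep these integers and the codewords for $3N$ samples. By Hoeffding's lemma, the rounding adds at most $1/(\beta\sqrt m)$ to the parameter in Lemma 3. The resulting parameter $s$ satisfies

$$a^2/s^2=\Omega(L/\Delta)=\Omega\big((\ln N)^{1/3}\big).$$

Update the accumulators only once every $N$ samples and at the end, adding whole completed blocks. After each update, round them to multiples of $aN/(10T)$. The total error from this is below $a/10$.

Retain a lag if its accumulator ends above $a/2$ in magnitude. Also retain it, and stop updating it, if the magnitude ever exceeds $a\ln N$. Each accumulator now needs $O(\sqrt{\ln N})$ bits, so screening uses $o(B)$ bits.

By (19), the lag $[i]_{g'}$ is lost with probability $\exp(-\Omega((\ln N)^{1/3}))$. A lag with zero mean is retained with probability of the same form. For early retention, Lemma 3 bounds the probability at each of the $O(T/N)$ updates by $\exp(-\Omega(\ln^2N))$.

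Only $O(k)$ evaluated lags have non-zero mean. By Markov's inequality, at most $N/(g'\ln^3N)$ lags are retained, except with probability $o(\ln^{-2}N)$. If more are retained, return an empty list.

*Step 2: refinement.* Choose powers of two $\ell_*=\ell_1>\dots>\ell_J=1$, with consecutive ratios at most $N^{c/2}$ and $J=O(1)$. Put $g_j=\max(1,\varepsilon\ell_j)$. Stage $j$ uses comb length $\ell_j$. In each residue class it selects the evaluated lag with the largest $|Z(d)|$.

Stage 1 evaluates the lags $d\in\Gamma_{g_1}$ for which $[d]_{g'}$ was retained. There are $O(B'/\ln^3N)$ of them. Stage $j>1$ evaluates, in each class, the lags of $\Gamma_{g_j}$ within $2p\ell_{j-1}$ of the previous selection. The numbers of candidates per class are at most

$$Q_1=\frac{2N}{\varepsilon p_0\ell_1},\qquad Q_j=\frac{5\ell_{j-1}}{\varepsilon\ell_j}\quad(j>1).$$

Later stages thus need $O(pN^{c/2})$ words. In every stage the accumulators occupy $o(B)$ bits. The product of the $Q_j$ telescopes, giving $\sum_j\ln Q_j\le L+O(1)$. Give stage $j$

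$$T_j=\frac TL\Big(\ln Q_j+\frac{\varepsilon L}J\Big)$$

samples. Including screening, the total is at most $(1+3\varepsilon)T$.

Suppose $[i]_{g_j}$ is a candidate at stage $j$. By (18), the probability that some zero-mean candidate in its class reaches magnitude $(1-2\varepsilon)a$ is at most

$$2Q_je^{-LT_j/T}=2e^{-\varepsilon L/J}.$$

By (19), $|Z([i]_{g_j})|$ exceeds that level except with probability $2e^{-\varepsilon^3L/J}$. Outside these events the selected lag has non-zero mean, so its distance from $i$ is less than $p\ell_j$.

Hence $[i]_{g_{j+1}}$ is a candidate at the next stage. At the last stage $\ell_J=1$, so the selected lag equals $i$. Return the last selection from each class. The failure probabilities sum to less than $\ln^{-2}N$. ∎

*Proof of Theorem 3.* The lower bound is Theorem 1. For the upper bound, apply Lemma 4 once with $T=(1-6\varepsilon)n$, and call its threshold $a$. Then apply it $\lceil\ln N\rceil$ more times, independently, with $T'=\varepsilon n/(2\lceil\ln N\rceil)$. This is permitted because $T'/N\to\infty$. The short runs have a threshold $a'$ with $a'^2=O(a^2\ln N)$.

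Let $\mathcal L$ be the union of the lists. It contains at most $k\ln^6N$ lags and occupies $o(B)$ bits. Considering the cases $|w_i|<a$, $a\le|w_i|<a'$ and $|w_i|\ge a'$ gives, for large $N$,

$$w_i^2\Pr(i\notin\mathcal L)\le\max\Big\{a^2,\ \frac{a'^2}{\ln^2N},\ G^2(\ln N)^{-2\ln N}\Big\}=a^2.\tag{20}$$

Finally, run a stage of $\varepsilon n$ samples with $\ell=1$ on the lags in $\mathcal L$. By (17) and (18), $Z(d)-w_d$ is $s$-sub-Gaussian, with $s^2=V/(\varepsilon\kappa n)=O(a^2/\ln N)$. Keep $Z(d)$ as the estimate if its magnitude exceeds $s(\ln N)^{1/4}$, and set all other entries to zero.

The listed non-zero taps contribute $O(ks^2\sqrt{\ln N})$ to the MSD. The listed zero taps contribute

$$O\big(ks^2\ln^7N\ e^{-\sqrt{\ln N}/2}\big).$$

Both terms are $o(ka^2)$. By (20), the unlisted taps contribute at most $ka^2$. The whole procedure uses at most $n$ samples and $B$ bits. Therefore

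$$\limsup\frac{D(G)}{D^*}\le\frac{(1+C_{q(\varepsilon)}G)^2}{(1-2\varepsilon)^2(1-6\varepsilon)^2}.$$

Define $K(G)$ as the infimum of the right side over $\varepsilon$. Letting first $G\to0$ and then $\varepsilon\to0$ shows that $K(G)\to1$. ∎

## 3. NUMERICAL EXAMPLES

The table gives the loss $10\log_{10}(1/\kappa)$ relative to unlimited memory. These are evaluations of (3), not simulations. Under (A) they are asymptotic lower bounds on the excess over $2\sigma^2k\ln(N/k)/n$. They are exact in the weak-system limit of Theorem 3.

| Total bits per tap, $B/N$ | 4 | 2 | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|
| Loss in MSD (dB) | 0.02 | 0.28 | 1.25 | 3.01 | 8.88 | 18.61 |

In that limit, two bits per tap, covering the delay line, the coefficients and all accumulators, come within 0.3 dB of any batch method. When $B=o(N)$, formula (3) becomes

$$D^*\sim\frac{\sigma^2\,kN\log_2(N/k)}{nB}.\tag{21}$$

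Halving the memory then doubles the required observation time. The factor $N$ remains even for a single echo.

## 4. CONCLUSION

For white Gaussian input and under (A), a $B$-bit identifier of sparse systems has an effective sample size of at most $n(1-4^{-B/N})$ in the worst case. The FS-LMS attains the corresponding error up to logarithmic factors under the conditions of Theorem 2, at any SNR. The QCS attains its exact constant for weak systems and the record lengths of Theorem 3. In that regime, sparsity makes the cost of storing and locating the taps negligible, and the whole memory penalty comes from the delay line.

The exact constant remains open at high SNR and for longer records. The QCS is an asymptotic construction, and we make no claim about its performance at practical lengths. Correlated inputs and time-varying systems are also left open.
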